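# Sharp Finite-data Mean and Variance Guarantees for Variational Sparse Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational sparse Gaussian processes (GPs) choose their inducing points by minimizing a Kullback–Leibler (KL) divergence, but users report pointwise means and variances. Known guarantees for these estimates require a small KL divergence, which can take about as many inducing points as observations. We prove guarantees that remain informative when the KL divergence is large. They hold for every kernel, every dataset, and every log-concave likelihood of bounded curvature, including logistic and probit classification. Our main tool is a sharp inequality: the squared Hellinger error in the law of the inducing variables is at most half the KL divergence times the scaled spectral norm of the Nyström residual. For data drawn from a model of effective dimension $d$, we deduce that the optimal $M$ inducing points give every mean to within $\varepsilon$ posterior standard deviations, and every variance to relative error $\varepsilon$, for all but $\tilde O(d^2/\varepsilon^2)$ values of $M$. For regression we remove the logarithms and also analyze greedy selection. The rate is optimal. On some problems both the KL and the preconditioned Fisher divergence need $\Omega(d^2/\varepsilon^2)$ inducing points, although $O(d/\varepsilon)$ well-placed points suffice. Finally, we give an error certificate that can be evaluated in time nearly linear in the number of observations.

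## 1 Introduction

Gaussian processes are standard priors for regression and classification, but exact inference from $N$ observations is too expensive when $N$ is large. The usual remedy is the variational sparse GP of Titsias (2009). It summarizes the data with $M$ inducing points, chosen to maximize an evidence lower bound (ELBO), or equivalently to minimize the KL divergence to the posterior. Huggins, Campbell, Kasprzak and Broderick (2019) observed that this method came with no finite-data guarantee on the pointwise means and variances that are reported in practice. They proposed another objective, the preconditioned Fisher (pF) divergence, and proved that it controls these quantities in regression. Their bound involves a density ratio that is hard to compute, other likelihoods were left open, and the two objectives performed similarly in their experiments. Three questions remain. How accurate are the means and variances of a trained variational sparse GP? What is lost by training with the KL divergence? Can the accuracy be certified at a cost linear in $N$?

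Subsequent theory follows two main routes. The first makes a global error small. Burt et al. (2020) bound the KL divergence through the trace of the Nyström residual and obtain pointwise bounds once it is well below one. Wild et al. (2021) give related bounds for the mean, and a recent preprint (arXiv:2612.24419) counts the inducing variables needed to meet a KL budget. For rough kernels, however, a small KL divergence can require $M$ to be comparable to $N$. The second route studies regression with inducing variables prescribed by the analysis. It includes leverage score sampling (Alaoui and Mahoney, 2015; Musco and Musco, 2017; Calandriello et al., 2019) and frequentist guarantees (Nieman et al., 2022; Vakili et al., 2022; Travis and Ray, 2023). We know of no result that guarantees pointwise agreement with the exact posterior at large KL divergence, either for ELBO-trained inducing points or for classification.

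We set up the problem in Section 2. In Section 3 we show that the law of the inducing variables is much more accurate than the KL divergence suggests. The reason is that the KL divergence is the *mean* of a certain quadratic form, the one that also gives the leading term of the pF divergence, whereas the error in the inducing variables is governed by its *standard deviation*. In Section 4 we apply this inequality at many scales to bound the pointwise error of trained inducing points. We then prove a matching lower bound, which shows that training with either divergence can square the number of inducing points required. Section 5 gives the certificate. All proofs are in the appendix.

## 2 Variational sparse Gaussian processes

Let $\pi_0=\mathrm{GP}(0,k)$ be a prior on functions $f:\mathcal X\to\mathbb R$. Let $X=(x_1,\dots,x_N)$ be the inputs and $K=k_{XX}$ the kernel matrix. The posterior is
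$$
\pi(df)\propto e^{-V(f)}\pi_0(df),\qquad V(f)=\sum_{n=1}^N\ell_n(f(x_n)),
$$
where $\ell_n$ is the negative log-likelihood of the $n$th output $y_n$. Our only standing assumption is
$$
\ell_n\in C^2(\mathbb R),\qquad 0\le \ell_n''\le\beta .
$$
It holds with $\beta=\sigma^{-2}$ for regression with Gaussian noise of variance $\sigma^2$, with $\beta=1/4$ for logistic classification, and with $\beta=1$ for probit classification. Throughout, $C$ and $c$ are positive absolute constants whose values may change, and $\|\cdot\|$ is the Euclidean or spectral norm.

For a finite set $Z\subset\mathcal X$ of inducing points, the *Nyström residual* is
$$
R_Z(x,x')=k(x,x')-k_{xZ}k_{ZZ}^{\dagger}k_{Zx'} .
$$
We also write $R_Z$, or just $R$, for its $N\times N$ matrix on $X$. The variational family consists of all laws under which $f$ given $f_Z$ has its prior conditional distribution. With $V_Z=\mathbb E_{\pi_0}[V\mid f_Z]$, the optimal member and its ELBO are (Titsias, 2009; Hensman et al., 2015; Matthews et al., 2016)
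$$
q_Z(df)=e^{-V_Z-\mathcal E(Z)}\pi_0(df),\qquad \mathcal E(Z)=\log\mathbb E_{\pi_0}e^{-V_Z}.
$$
In regression, $q_Z$ is the usual sparse GP, also called the DTC posterior. If $Z\supseteq X$ then $q_Z=\pi$. We write $\kappa(Z)=\mathrm{KL}(q_Z\,\|\,\pi)$.

Let $\mu,v$ be the pointwise mean and variance of $\pi$, and let $\mu_Z,v_Z$ be those of $q_Z$.

**Definition 2.1.** The set $Z$ is *$\varepsilon$-accurate at $x$* if
$$
|\mu_Z(x)-\mu(x)|\le\varepsilon\, v(x)^{1/2}\quad\text{and}\quad |v_Z(x)-v(x)|\le\varepsilon\, v(x).
$$
It is *$\varepsilon$-accurate* if this holds at every $x\in\mathcal X$.

We use the Hellinger distance $H(p,q)=\|\sqrt p-\sqrt q\|_{L^2}$, which satisfies $H^2\le \mathrm{KL}$. Let $H_x(Z)$ be the Hellinger distance between the laws of $f(x)$ under $q_Z$ and $\pi$. We need two elementary facts. The first refines the familiar observation that extra inducing points never decrease the ELBO.

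**Proposition 2.2.**

(a) If $Z\subseteq Z'$, then $\mathrm{KL}(q_Z\,\|\,q_{Z'})=\mathcal E(Z')-\mathcal E(Z)=\kappa(Z)-\kappa(Z')$.

(b) If $H_x(Z)\le c$, then $Z$ is $CH_x(Z)$-accurate at $x$.

Our bounds involve the *effective dimension* and the squared reproducing kernel Hilbert space norm of the exact posterior mean:
$$
d=1+\operatorname{tr}\!\big[\beta K(I+\beta K)^{-1}\big],\qquad B=\|\mu\|_k^2 .
$$
We will see that $\mathbb EB\le d$ when the data are drawn from the model.

## 3 Inducing variables and the KL divergence

The data processing inequality bounds the squared Hellinger error of any marginal by $\kappa(Z)$. For the inducing variables, we gain a factor of $\beta\|R_Z\|/2$. Write $q|_Z$ for the law of $f_Z$ under $q$.

**Theorem 3.1.** For all finite sets $Z\subseteq Z'$,
$$
H^2\big(q_Z|_Z,\;q_{Z'}|_Z\big)\le\frac\beta2\,\|R_Z-R_{Z'}\|\;\mathrm{KL}(q_Z\,\|\,q_{Z'}).
$$
In particular,
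$$
H^2\big(q_Z|_Z,\;\pi|_Z\big)\le\frac\beta2\,\|R_Z\|\,\kappa(Z).
$$

To see the idea, let $g$ be the vector of derivatives of the negative log-likelihoods. The first term in the pF objective of Huggins et al. (2019) is proportional to $\mathbb E_\nu[g^\top Rg]$ for an auxiliary distribution $\nu$. In Appendix B we construct a path of auxiliary models, indexed by $s\in[0,1]$ and leading from $q_Z$ to $\pi$, for which
$$
\kappa(Z)=\frac12\int_0^1\mathbb E_s[g^\top Rg]\,ds,\qquad
H\big(q_Z|_Z,\pi|_Z\big)\le\frac14\int_0^1\operatorname{Var}_s(g^\top Rg)^{1/2}\,ds .
$$
The Brascamp–Lieb inequality then bounds the variance by $4\beta\|R\|$ times the mean. No lower bound on $\ell_n''$ is needed, which is why classification is covered.

**Example 3.2.** The constant $1/2$ is optimal. Take regression with $\sigma=1$ and one observation, where $f(x_1)$ is the sum of an inducing variable $u$ and an independent residual of variance $\lambda$. Under $q_Z$ we have $g=u-y_1\sim\mathcal N(m,S)$, and any $m\in\mathbb R$ and $S\in(0,1)$ can occur. As $\lambda\to0$,
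$$
\kappa(Z)\sim\tfrac\lambda2(m^2+S),\qquad H^2\big(q_Z|_Z,\pi|_Z\big)\sim\tfrac{\lambda^2}{16}(4m^2S+2S^2).
$$
The limiting ratio $H^2/(\lambda\kappa)$ tends to $1/2$ as $m\to\infty$ and $S\to1$.

The next result bounds the two factors in Theorem 3.1. Part (a) is a known consequence of spectral sparsification.

**Proposition 3.3.**

(a) For every $\lambda\in(0,1]$ there is a set $S\subseteq X$, not depending on the outputs, with $\beta\|R_S\|\le\lambda$ and
$$
|S|\le C\big(1+\operatorname{tr}[\beta K(\beta K+\lambda I)^{-1}]\big)\le Cd/\lambda .
$$

(b) If $\beta\|R_Z\|\le1/4$, then $\kappa(Z)\le2(d+B)$.

(c) If the outputs are drawn from the model, then $\mathbb EB\le d$. If in addition $Z$ does not depend on them and $\beta\|R_Z\|\le 1/4$, then $\mathbb E\kappa(Z)\le3\beta\operatorname{tr}R_Z$.

The KL divergence may stay of order $d+B$ as points are added, but the spectral norm can always be made to decay like $d/M$. Hence $O(d(d+B)/\varepsilon^2)$ points from (a), together with the test point $x$, are $\varepsilon$-accurate at $x$. Adding the test point is the augmentation device of Rasmussen and Quiñonero-Candela (2005).

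## 4 Trained inducing points

Maximizing the ELBO does not directly make $\|R_Z\|$ small, and the test point is usually not in $Z$. What training does provide is that further inducing points would help little. This is enough.

**Theorem 4.1.** Let $\tau>0$ and $\gamma\ge0$. Suppose $\mathcal E(Z\cup S)-\mathcal E(Z)\le\tau|S|+\gamma$ for every finite $S\subset\mathcal X$. Then
$$
\sup_{x\in\mathcal X}H_x(Z)\le C\sqrt{\tau d}\,\log\!\big(2+\kappa(Z)/\tau\big)+C\sqrt\gamma .
$$

The term $\gamma$ allows for optimization error. Call $Z$ *$M$-optimal* if it maximizes the ELBO among subsets of $\mathcal X$ with at most $M$ points, and put $\kappa_M=\inf_{|Z|\le M}\kappa(Z)$. Our main result is deterministic and holds for every dataset.

**Theorem 4.2.**

(a) Let $M\ge1$. For at least half of the integers $M'\in[M,2M)$, every $M'$-optimal set $Z$ satisfies
$$
\sup_{x\in\mathcal X}H_x(Z)\le C\sqrt{\frac{d\,\kappa_M}{M}}\,\log(2M).
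$$

(b) Let $\varepsilon\in(0,1)$ and
$$
M_\varepsilon=C\,\frac{d(d+B)}{\varepsilon^2}\log^2\frac{2(d+B)}{\varepsilon}.
$$
For all but at most $M_\varepsilon$ values of $M$, every $M$-optimal set is $\varepsilon$-accurate.

(c) Let $\tau=c\,\varepsilon^2/\big(d\log^2(2(d+B)/\varepsilon)\big)$. Every maximizer of $\mathcal E(Z)-\tau|Z|$ is $\varepsilon$-accurate and has at most $M_\varepsilon$ points.

Part (a) improves the bound $\sqrt{\kappa_M}$ by the square root of the oversampling ratio $M/d$, up to a logarithm. In (b), the number $M_\varepsilon$ depends on $N$ only through $d$ and $B$. For data drawn from the model it is $\tilde O(d^2/\varepsilon^2)$ with probability at least $0.9$, by Proposition 3.3(c). We count exceptional sizes in (b) because the ELBO need not have diminishing returns in $M$. The penalized rule in (c) has no exceptions.

**Example 4.3.** Suppose the $j$th eigenvalue of $\beta K$ is $O(Nj^{-a})$ with $a>1$, as is typical of Matérn kernels, and the data come from the model. The trace bound on the KL divergence is of order $NM^{1-a}$, which is small only for $M\gg N^{1/(a-1)}$. The bound in Theorem 4.2(a) tends to zero in probability once $M\gg N^{(a+1)/a^2}$, up to logarithms. This is a polynomial improvement for every $a$. For $a=2$ it replaces $N$ by $N^{3/4}$.

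### 4.1 Regression and greedy selection

In regression it suffices to consider one additional point at a time. Let
$$
\tau(Z)=\sup_{x\in\mathcal X}\ \mathcal E(Z\cup\{x\})-\mathcal E(Z).
$$
Greedy selection (Titsias, 2009) starts from the empty set and repeatedly adds a point attaining this supremum. One may take $\mathcal X$ to be the finite set of training and test inputs, and the algorithm then runs in polynomial time.

**Theorem 4.4.** In Gaussian regression, every finite $Z$ satisfies
$$
\sup_{x\in\mathcal X}H_x(Z)^2\le C\,d\,\tau(Z),\qquad \kappa(Z)\le C\,(1+\tau(Z))(d+B).
$$
Consequently, for $\varepsilon\in(0,1)$, every $M$-optimal set is $\varepsilon$-accurate for all but $Cd(d+B)/\varepsilon^2$ values of $M$. The greedy set of size $M$ is $\varepsilon$-accurate for all but
$$
C(d+B)\Big(\frac d{\varepsilon^2}+\log\big(2+\beta\|y\|^2+\beta\operatorname{tr}K\big)\Big)
$$
values of $M$.

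The first inequality also gives a stopping rule: stop when no single point raises the ELBO by $c\varepsilon^2/d$.

### 4.2 A matching lower bound

The quadratic dependence on $d/\varepsilon$ is real, and the pF divergence does not remove it. We consider the pF divergence with the norm of $k$, as used by Huggins et al. (2019), and with the ideal auxiliary distribution $\nu=\pi$.

**Theorem 4.5.** Let $0<\varepsilon\le1/200$ and $D\ge C\log(1/\varepsilon)$. There is a regression problem with $\sigma=1$, a linear kernel on a finite set $\mathcal X$, and $D/2\le d\le2D+2$, for which the following hold with probability at least $0.9$ when the outputs are drawn from the model.

(a) There is a point $x_*$ at which both inequalities of Definition 2.1 fail, for every $M\le cd^2/\varepsilon^2$ and each of the following sets: every $M$-optimal set, every minimizer of the pF divergence over sets of at most $M$ points, and the greedy set of size $M$.

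(b) A fixed set of at most $Cd/\varepsilon$ inducing points is $\varepsilon$-accurate.

The example contains many independent components, each with a negligible pointwise error. It also contains one shared component that matters at $x_*$ but takes many inducing points to capture. Both divergences add up errors over components, and both spend the whole budget on the negligible ones.

## 5 A certificate in nearly linear time

We now bound the error of an arbitrary set $Z$, such as a local optimum found by gradient ascent, using only the fitted approximation. Let $m\in\mathbb R^N$ have entries $m_n=\mathbb E_{q_Z}\ell_n'(f(x_n))$, let $r_x=(R_Z(x_n,x))_{n\le N}$, and define
$$
\eta^2=\beta\|Rm\|^2+\beta^2\|R\|_F^2,\qquad
\eta_x^2=\frac{(r_x^\top m)^2+\beta\|r_x\|^2}{R_Z(x,x)},
$$
with $\eta_x=0$ if $R_Z(x,x)=0$.

**Theorem 5.1.** For every finite $Z$ and every $x\in\mathcal X$,
$$
H_x(Z)\le C(\eta+\eta_x).
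$$
If $\beta\|R\|\le1/4$, then also $\eta^2\le4\beta\|R\|(d+B)$.

There is no auxiliary distribution and no density ratio. The quantity $\eta^2$ is quadratic in $R$, whereas the leading terms of the KL and squared pF divergences are linear in $R$. By Proposition 3.3(a), adding points drives $\eta$ to zero at a known rate, and adding $x$ makes $\eta_x$ vanish.

After the usual $O(NM^2)$ factorization, with $M=|Z|\le N$, an entry of $R$ costs one kernel evaluation and $O(M)$ operations. So $\eta_x$ costs $O(NM)$. Computing $\eta$ exactly would require all $N^2$ entries, but a constant-factor estimate does not.

**Proposition 5.2.** Let $t=\beta\operatorname{tr}R$ and $\varepsilon,\delta\in(0,1/2)$. Given $m$, a randomized algorithm returns $\hat\eta$ such that $\eta\le\hat\eta\le C(\eta+\varepsilon)$ with probability at least $1-\delta$. Up to a factor polylogarithmic in $N/\delta$, the expected number of entries of $R$ that it evaluates, and of other operations, is
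$$
O\Big(N+\big(N+\|m\|^2/\beta\big)\,t/\varepsilon\Big).
$$

In regression, $m=\beta(\mu_Z(X)-y)$ is available in closed form and $\|m\|^2/\beta\le\beta\|y\|^2$. In logistic classification, $\|m\|^2/\beta\le4N$, and $m$ is an expectation under an $M$-dimensional log-concave law. When $\|m\|^2/\beta=O(N)$ and $t\le\varepsilon M$, the certificate adds only $\tilde O(NM^2)$ operations.

## 6 Discussion

The ELBO controls pointwise means and variances far better than the size of the KL divergence indicates, in classification as well as regression. It also has a cost. On data drawn from the model, the worst-case number of inducing points it needs is of order $d^2/\varepsilon^2$, which can be the square of the number that would suffice. The pF divergence is subject to the same lower bound.

Several questions remain open. For non-Gaussian likelihoods we treat the optimal free-form law of $f_Z$. Restricting it to be Gaussian adds an error that persists even when $Z=X$. For these likelihoods we have not analyzed greedy selection, and we do not know whether the logarithms in Theorem 4.2 are needed. Our lower bound uses a specially constructed domain, so trained inducing points may do better for particular kernels in low dimension. Finally, we have held the hyperparameters fixed.

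# Appendix

## A Proof of Proposition 2.2

(a) From the densities,
$$
\mathrm{KL}(q_Z\,\|\,q_{Z'})=\mathbb E_{q_Z}[V_{Z'}-V_Z]+\mathcal E(Z')-\mathcal E(Z).
$$
The expectation vanishes, because $q_Z$ and $\pi_0$ have the same conditional law given $f_Z$ and $\mathbb E_{\pi_0}[V_{Z'}\mid f_Z]=V_Z$. Taking $Z'=Z\cup X$ gives $\kappa(Z)=\mathcal E(X)-\mathcal E(Z)$, and the second equality follows.

(b) Assume $v(x)>0$, since otherwise $f(x)=0$ under both laws. Let $T=(f(x)-\mu(x))/v(x)^{1/2}$. Because $V$ and $V_Z$ are convex, $T$ is log-concave under both $\pi$ and $q_Z$. Every real log-concave variable satisfies $(\mathbb ET^4)^{1/2}\le C\,\mathbb ET^2$ (Borell, 1974). With $H=H_x(Z)$, Cauchy–Schwarz gives
$$
|\mathbb E_{q_Z}F(T)-\mathbb E_\pi F(T)|\le H\big(\|F(T)\|_{L^2(q_Z)}+\|F(T)\|_{L^2(\pi)}\big).
$$
For $F(T)=T^2$ this yields $|\mathbb E_{q_Z}T^2-1|\le CH(1+\mathbb E_{q_Z}T^2)$. So $|\mathbb E_{q_Z}T^2-1|\le CH$ when $H\le c$. For $F(T)=T$ it then yields $|\mathbb E_{q_Z}T|\le CH$. These two bounds give the claim. ∎

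## B Proof of Theorem 3.1

### B.1 The path

We use a Gaussian interpolation in the style of Slepian (1962), and remove the smoothing of the likelihood at the same time. Fix $Z\subseteq Z'$ and let $\Delta=R_Z-R_{Z'}\succeq0$. Under the prior, put
$$
u=\mathbb E[f_X\mid f_Z],\qquad z=\mathbb E[f_X\mid f_{Z'}]-u .
$$
Then $z\sim\mathcal N(0,\Delta)$ is independent of $f_Z$. For $s\in[0,1]$ and $\xi\sim\mathcal N(0,1)$, define
$$
\ell_{n,s}(w_n)=\mathbb E\,\ell_n\Big(w_n+\sqrt{(R_Z)_{nn}-s\Delta_{nn}}\;\xi\Big),\qquad
W_s(w)=\exp\Big(-\sum_n\ell_{n,s}(w_n)\Big).
$$
We have $0\le\ell_{n,s}''\le\beta$ and $\partial_s\ell_{n,s}=-\frac12\Delta_{nn}\ell_{n,s}''$. We evaluate $W_s$ and the following quantities at $w=u+\sqrt s\,z$:
$$
g=\big(\ell_{n,s}'(w_n)\big)_{n\le N},\qquad \Lambda=\operatorname{diag}\big(\ell_{n,s}''(w_n)\big),\qquad G=g^\top\Delta g .
$$
Let $\mathbb E_s$ denote expectation under the prior reweighted by $W_s$ and normalized. Since $W_0=e^{-V_Z}$ and $W_1=e^{-V_{Z'}}$, this path joins $q_Z$ to $q_{Z'}$.

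Convexity bounds $W_s$ by the exponential of an affine function, uniformly in $s$. Also, $g$ grows at most linearly and $\Lambda$ is bounded. These facts justify the differentiations under Gaussian expectations below.

Gaussian integration by parts in $z$ gives
$$
\partial_s\,\mathbb E_zW_s
=\mathbb E_z\Big[W_s\Big(\tfrac12\operatorname{tr}(\Delta\Lambda)+\tfrac12\operatorname{tr}\big(\Delta(gg^\top-\Lambda)\big)\Big)\Big]
=\tfrac12\,\mathbb E_z[W_sG]. \tag{B.1}
$$
Averaging over $u$ shows that $\partial_s\log\mathbb E_{\pi_0}W_s=\frac12\mathbb E_sG$. By Proposition 2.2(a),
$$
\mathrm{KL}(q_Z\,\|\,q_{Z'})=\frac12\int_0^1\mathbb E_sG\,ds. \tag{B.2}
$$
At time $s$, the density of $f_Z$ relative to its prior is $\rho_s=\mathbb E_zW_s/\mathbb E_{\pi_0}W_s$. By (B.1),
$$
\partial_s\sqrt{\rho_s}=\tfrac14\sqrt{\rho_s}\,\big(\mathbb E_s[G\mid f_Z]-\mathbb E_sG\big).
$$
Minkowski's inequality and conditional Jensen therefore give
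$$
H\big(q_Z|_Z,\,q_{Z'}|_Z\big)\le\frac14\int_0^1\operatorname{Var}_s(G)^{1/2}\,ds. \tag{B.3}
$$

### B.2 The variance bound

**Lemma B.1.** For every polynomial $F$ on $\mathbb R^N$, we have $\operatorname{Var}_sF(g)\le\beta\,\mathbb E_s\|\nabla F(g)\|^2$. In particular,
$$
\operatorname{Cov}_s(g)\preceq\beta I,\qquad \operatorname{Var}_s(G)\le4\beta\,\mathbb E_s\|\Delta g\|^2 .
$$

*Proof.* The inequality of Brascamp and Lieb (1976) states that, under a probability density $e^{-U}$ with $U\in C^2$ and $\nabla^2U\succ0$, every square-integrable $C^1$ function $\phi$ satisfies
$$
\operatorname{Var}\phi\le\mathbb E[\nabla\phi^\top(\nabla^2U)^{-1}\nabla\phi].
$$
Write $w=A\theta$, with $\theta$ standard Gaussian under the prior. After reweighting, $\nabla^2U=I+A^\top\Lambda A$. The gradient of $F(g)$ with respect to $\theta$ is $A^\top\Lambda\nabla F$. Since
$$
\Lambda^{1/2}A(I+A^\top\Lambda A)^{-1}A^\top\Lambda^{1/2}\preceq I,
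$$
the variance is at most $\mathbb E_s[\nabla F^\top\Lambda\nabla F]\le\beta\,\mathbb E_s\|\nabla F\|^2$. ∎

Now $\|\Delta g\|^2\le\|\Delta\|G$. Combining (B.3), Cauchy–Schwarz, Lemma B.1 and (B.2), we obtain
$$
H^2\big(q_Z|_Z,\,q_{Z'}|_Z\big)\le\frac1{16}\cdot4\beta\|\Delta\|\int_0^1\mathbb E_sG\,ds=\frac\beta2\|\Delta\|\,\mathrm{KL}(q_Z\,\|\,q_{Z'}).
$$
The second claim of Theorem 3.1 is the case $Z'=Z\cup X$. ∎

### B.3 The mean of $g$ along the path

The next lemma is used in Appendices C and G. Put $m_s=\mathbb E_sg$. By the tower property, $m_0$ and $m_1$ are the means of $(\ell_n'(f(x_n)))_n$ under $q_Z$ and $q_{Z'}$. For $p\in\{1,2\}$, let
$$
h_p(s)=m_s^\top\Delta^pm_s+\beta\operatorname{tr}\Delta^p .
$$

**Lemma B.2.** For $p\in\{1,2\}$ and $s,s'\in[0,1]$,
$$
\|\partial_sm_s\|\le2\beta\big(\mathbb E_s\|\Delta g\|^2\big)^{1/2},\qquad
\mathbb E_s[g^\top\Delta^pg]\le h_p(s)\le e^{4\beta\|\Delta\|}h_p(s').
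$$

*Proof.* Identity (B.1) holds for every $u\in\mathbb R^N$. Integrate it in $s$ and differentiate in $u$. Since $\nabla_uW_s=-W_sg$ and $\nabla_uG=2\Lambda\Delta g$, we get
$$
\partial_s\mathbb E_z[W_sg]=\tfrac12\mathbb E_z[W_s\,g\,G]-\mathbb E_z[W_s\Lambda\Delta g].
$$
Averaging over $u$ and normalizing gives
$$
\partial_sm_s=\tfrac12\operatorname{Cov}_s(g,G)-\mathbb E_s[\Lambda\Delta g].
$$
Let $b_s^2=\mathbb E_s\|\Delta g\|^2$. The first term has norm at most $\beta b_s$ by Lemma B.1. So does the second, since $\|\Lambda\|\le\beta$. This proves the first claim.

The bound $\mathbb E_s[g^\top\Delta^pg]\le h_p(s)$ follows from $\operatorname{Cov}_s(g)\preceq\beta I$. Hence $b_s^2\le\|\Delta\|^{2-p}h_p(s)$. Using also $\|\Delta m_s\|\le b_s$, we find
$$
|h_p'(s)|\le2\|\Delta\|^{p-1}\,b_s\cdot2\beta b_s\le4\beta\|\Delta\|\,h_p(s).
$$
Grönwall's inequality completes the proof. ∎

## C Proof of Proposition 3.3

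(a) We use a theorem of Cohen et al. (2016), which extends Batson et al. (2012). If $\|A\|\le1$ and $\|A\|_F^2\le r$ with $r\ge1$, then there is a diagonal matrix $W\succeq0$ with at most $Cr$ nonzero entries such that $\|A^\top WA-A^\top A\|\le1/2$.

Write $\beta K=\Phi\Phi^\top$ and $\Gamma=\Phi^\top\Phi$. Apply the theorem to $A=\Phi(\Gamma+\lambda I)^{-1/2}$, for which
$$
\|A\|_F^2=\operatorname{tr}[\beta K(\beta K+\lambda I)^{-1}]\le(d-1)/\lambda .
$$
Let $S$ be the set of inputs on which $W$ is nonzero. If a vector $a$ is orthogonal to the corresponding rows of $\Phi$, then $a^\top\Gamma a\le\frac12a^\top(\Gamma+\lambda I)a$, so $a^\top\Gamma a\le\lambda\|a\|^2$. If $P$ projects onto the span of those rows, then $\beta R_S=\Phi(I-P)\Phi^\top$. Therefore $\beta\|R_S\|\le\lambda$.

(b) Use the path with $Z'=Z\cup X$, so that $\Delta=R$. Gaussian integration by parts gives $\mu(x)=-k_{xX}m_1$. Hence $m_1^\top Rm_1\le m_1^\top Km_1=B$. Since $R\preceq K$ and $\beta\|R\|\le1/4$,
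$$
\beta\operatorname{tr}R\le\tfrac54\operatorname{tr}[\beta R(I+\beta R)^{-1}]\le\tfrac54d .
$$
By Lemma B.2, for every $s$,
$$
\mathbb E_sG\le h_1(s)\le e\,(m_1^\top Rm_1+\beta\operatorname{tr}R)\le4(d+B). \tag{C.1}
$$
Now apply (B.2).

(c) Represent $f$ on $X\cup Z$ as a linear function of a standard Gaussian vector $\theta$, with $f_X=A\theta$. Then $R=A(I-P)A^\top$ for an orthogonal projection $P$. The posterior mean of $\theta$ is $\bar\theta=-A^\top m_1$, so $B=\|\bar\theta\|^2$ and $m_1^\top Rm_1=\|(I-P)\bar\theta\|^2$.

The Cramér–Rao inequality says that a probability density $e^{-U}$ has covariance at least $(\mathbb E\nabla^2U)^{-1}$. Hence $\operatorname{Cov}(\theta\mid y)\succeq(I+\beta A^\top A)^{-1}$. Under the model, the law of total covariance gives
$$
\mathbb E\,\bar\theta\bar\theta^\top\preceq I-(I+\beta A^\top A)^{-1}\preceq\beta A^\top A .
$$
The first inequality gives $\mathbb EB\le d$. The second gives $\mathbb E\,m_1^\top Rm_1\le\beta\operatorname{tr}R$. Combining this with (C.1) and (B.2) proves the last claim. ∎

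## D Proofs of Theorems 4.1 and 4.2

### D.1 Proof of Theorem 4.1

Fix $x$. For $j\ge0$, let $S_j$ be the set from Proposition 3.3(a) with $\lambda=2^{-j}$, and put
$$
Z_j=Z\cup\{x\}\cup S_0\cup\dots\cup S_j .
$$
The residual decreases in the positive semidefinite order as points are added, so $\beta\|R_{Z_j}\|\le2^{-j}$. Also $|Z_j\setminus Z|\le Cd\,2^j$. By hypothesis,
$$
\mathcal E(Z_j)-\mathcal E(Z)\le C\tau d\,2^j+\gamma .
$$
Let $J=\lceil\log_2(2+\kappa(Z)/\tau)\rceil$. We follow the law of $f(x)$ along the sequence $q_Z,q_{Z_0},\dots,q_{Z_J},\pi$.

By Proposition 2.2(a), the first step has squared Hellinger length at most $C\tau d+\gamma$. Since $x\in Z_j$, Theorem 3.1 applies to every later step. The step from $q_{Z_j}$ to $q_{Z_{j+1}}$ has squared length at most
$$
2^{-j}\big(\mathcal E(Z_{j+1})-\mathcal E(Z_j)\big)\le2^{-j}\big(\mathcal E(Z_{j+1})-\mathcal E(Z)\big)\le C\tau d+2^{-j}\gamma .
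$$
The last step has squared length at most $2^{-J}\kappa(Z_J)\le2^{-J}\kappa(Z)\le\tau$. The triangle inequality gives $H_x(Z)\le C(J+2)\sqrt{\tau d}+C\sqrt\gamma$. ∎

### D.2 Proof of Theorem 4.2

The counting argument resembles the pinning lemmas of Montanari (2008) and Raghavendra and Tan (2012). Call $M$ *unstable* if $\kappa_M-\kappa_{M+j}>\tau j$ for some $j\ge1$. If $M$ is not unstable, every $M$-optimal set satisfies the hypothesis of Theorem 4.1 with $\gamma=0$. We claim that for every $M_0$,
$$
\#\{M\ge M_0: M\text{ is unstable}\}\le\kappa_{M_0}/\tau. \tag{D.1}
$$
Let $M_1$ be the first unstable integer at or after $M_0$, with witness $j_1$. Let $M_2$ be the first at or after $M_1+j_1$, with witness $j_2$, and so on. The intervals $[M_i,M_i+j_i)$ are disjoint and cover the unstable integers at or after $M_0$. Since $\kappa_M$ is nonnegative and nonincreasing, $\tau\sum_ij_i\le\kappa_{M_0}$. This proves (D.1).

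(a) If $\kappa_M=0$ there is nothing to prove. Otherwise apply (D.1) with $M_0=M$ and $\tau=2\kappa_M/M$. At most $M/2$ integers in $[M,2M)$ are unstable. For the others, Theorem 4.1 applies with $\kappa(Z)/\tau\le M/2$.

(b) Take $\tau$ as in part (c) of the theorem. By Proposition 3.3 there is a set of size $M_0\le Cd$ with KL divergence at most $2(d+B)$. By (D.1), at most $M_0+2(d+B)/\tau\le M_\varepsilon$ values of $M$ are below $M_0$ or unstable. For any other $M$, an $M$-optimal set satisfies
$$
H_x(Z)\le C\sqrt{\tau d}\,\log\big(2+C(d+B)/\tau\big)\quad\text{for all }x. \tag{D.2}
$$
If $c_0\le1/2$ denotes the constant in the definition of $\tau$, the right side is at most $C\sqrt{c_0}\log(1/c_0)\,\varepsilon$. For small enough $c_0$, Proposition 2.2(b) gives $\varepsilon$-accuracy.

(c) A maximizer $Z$ satisfies the hypothesis of Theorem 4.1 with $\gamma=0$. Comparing it with the set of size $M_0$ gives
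$$
\kappa(Z)+\tau|Z|\le2(d+B)+\tau M_0\le C(d+B).
$$
Hence $|Z|\le M_\varepsilon$, and (D.2) holds. ∎

### D.3 Details of Example 4.3

The eigenvalue bound gives $\operatorname{tr}[\beta K(\beta K+\lambda I)^{-1}]=O((N/\lambda)^{1/a})$. In particular $d=O(N^{1/a})$. For $M\gg N^{1/a}$, Proposition 3.3(a) provides at most $M$ points with $\beta\|R\|\le\lambda=O(NM^{-a})$. Since $R\preceq K$, the $j$th eigenvalue of $\beta R$ is $O(\min(\lambda,Nj^{-a}))$. Thus $\beta\operatorname{tr}R=O(NM^{1-a})$. By Proposition 3.3(c),
$$
\mathbb E[d\,\kappa_M/M]=O(N^{1+1/a}M^{-a}),
$$
and Markov's inequality gives the claim.

## E Proof of Theorem 4.4

Rescale $f$ and $y$ so that $\sigma=1$. This leaves $d$ and $B$ unchanged. Write $\tau=\tau(Z)$, $t=\operatorname{tr}R$, $Q=K-R$, and $\rho=y-u$ with $u=\mathbb E_{\pi_0}[f_X\mid f_Z]$. Expectations of functions of $\rho$ are under $q_Z$.

**The gain from one point.** Suppose $R_Z(x,x)>0$. Let $a=r_x/R_Z(x,x)^{1/2}$, with $r_x$ as in Section 5, and let $\xi$ be the standardized prior residual of $f(x)$ given $f_Z$. Then
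$$
V_{Z\cup\{x\}}-V_Z=-\xi\,a^\top\rho+\tfrac12\|a\|^2(\xi^2-1).
$$
The gain from adding $x$ is $\log\mathbb E_{q_Z}\exp(V_Z-V_{Z\cup\{x\}})$. Under $q_Z$, $\xi$ is standard Gaussian and independent of $\rho$. Integrating over $\xi$ and applying Jensen's inequality in $\rho$ gives
$$
2\tau\ge\frac{\mathbb E(a^\top\rho)^2}{1+\|a\|^2}+\|a\|^2-\log(1+\|a\|^2).
$$
Therefore, with $L=1+C(\sqrt\tau+\tau)$,
$$
\|a\|^2\le L-1,\qquad \mathbb E(a^\top\rho)^2\le2\tau L. \tag{E.1}
$$
Take $x=x_n$, multiply by $R_{nn}$, and sum over $n$. This is the weighting used in randomly pivoted Cholesky (Chen et al., 2025). It gives $\|R\|_F^2\le(L-1)t$ and $\mathbb E\|R\rho\|^2\le2\tau Lt$. Cauchy–Schwarz on the eigenvalues of $R$ gives
$$
t^2\le\operatorname{tr}[R(I+R)^{-1}]\,(t+\|R\|_F^2)\le dLt .
$$
Hence
$$
t\le Ld,\qquad \mathbb E\|R\rho\|^2\le2\tau L^2d. \tag{E.2}
$$

**The first inequality.** Since $H_x^2\le2$ and $d\ge1$, we may assume that $\tau$ is small enough for $L\le3/2$. Write $u=A\theta$, where $\theta$ is a vector of standard Gaussian coordinates for $f_Z$. Under $\pi$, $\theta$ is Gaussian with covariance $\Sigma=(I+A^\top(I+R)^{-1}A)^{-1}$. Up to a constant, the log ratio of its densities under $q_Z$ and $\pi$ is
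$$
\phi=-\tfrac12\rho^\top R(I+R)^{-1}\rho .
$$
The Gaussian log-Sobolev inequality (Gross, 1975) bounds the KL divergence by $\frac12\mathbb E[\nabla\phi^\top\Sigma\nabla\phi]$. Since $A\Sigma A^\top\preceq I+R$,
$$
\mathrm{KL}\big(q_Z|_Z\,\|\,\pi|_Z\big)\le\tfrac12\mathbb E\|(I+R)^{-1/2}R\rho\|^2\le C\tau d .
$$
This settles the case $R_Z(x,x)=0$. Otherwise, given $f_Z$, the variable $\xi$ is $\mathcal N(0,1)$ under $q_Z$ and $\mathcal N(b,1-p)$ under $\pi$, where
$$
b=a^\top\rho-a^\top(I+R)^{-1}R\rho,\qquad p=a^\top(I+R)^{-1}a\le L-1\le\tfrac12 .
$$
The conditional KL divergence is at most $C(b^2+p^2)$. Its mean is at most $C\tau d$ by (E.1) and (E.2). The chain rule and data processing now give $H_x(Z)^2\le C\tau d$.

**The second inequality.** Now $\tau$ is arbitrary. Let $\alpha=(I+K)^{-1}y$ and $\tilde\alpha=(I+Q)^{-1}y=\mathbb E\rho$. Put $T=y^\top(\tilde\alpha-\alpha)=\tilde\alpha^\top R\alpha$. The closed form of the ELBO gives
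$$
2\kappa(Z)=T+t-\log\frac{\det(I+K)}{\det(I+Q)}\le T+t. \tag{E.3}
$$
Since $\alpha=\tilde\alpha-(I+K)^{-1}R\tilde\alpha$ and $K\succeq R$, we have $T\ge\tilde\alpha^\top R(I+R)^{-1}\tilde\alpha$. Considering eigenvalues below and above $L$ separately shows that
$$
R\preceq2L\,R(I+R)^{-1}+R^2/L .
$$
With (E.2), this gives $\tilde\alpha^\top R\tilde\alpha\le2LT+2\tau Ld$. Also $\alpha^\top R\alpha\le\alpha^\top K\alpha=B$. By Cauchy–Schwarz, $T^2\le B(2LT+2\tau Ld)$, so
$$
T\le2LB+\sqrt{2\tau LdB}.
$$
Since $L\le C(1+\tau)$, (E.2) and (E.3) give $\kappa(Z)\le C(1+\tau)(d+B)$.

**Counting exceptional sizes.** By the first inequality and Proposition 2.2(b), a set that is not $\varepsilon$-accurate has $\tau(Z)>c\varepsilon^2/d$. An $M$-optimal set has $\tau(Z)\le\kappa_M-\kappa_{M+1}$. By Proposition 3.3, these differences sum to at most $2(d+B)$ over $M\ge Cd$. This proves the count for optimal sets.

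A greedy step lowers $\kappa$ by exactly $\tau(Z)$. By the second inequality, $\tau(Z)\ge c\,\kappa(Z)/(d+B)$ as long as $\kappa(Z)\ge C(d+B)$. By (E.3), $2\kappa(\emptyset)\le\|y\|^2+\operatorname{tr}K$. So $\kappa$ falls below $C(d+B)$ within $C(d+B)\log(2+\|y\|^2+\operatorname{tr}K)$ steps. After that, at most $Cd(d+B)/\varepsilon^2$ steps can gain more than $c\varepsilon^2/d$. ∎

## F Proof of Theorem 4.5

**Construction.** Put $\lambda=200\varepsilon\le1$, $L=\lfloor c_1D^2/\lambda^2\rfloor$, and $\delta=D/L$. The small absolute constant $c_1$ is chosen below, and $D$ is large enough that $\delta\le1$. Let $n$ be large in terms of $D$ and $\varepsilon$. Take orthonormal vectors $e,e',e_1,\dots,e_n,\bar e_1,\dots,\bar e_L$, and let $w=e+\sqrt\lambda\,e'$. The set $\mathcal X$ consists of

- the test point $x_*=e$;
- the *cluster points* $x_i=(w+\sqrt D\,e_i)/\sqrt n$ for $i\le n$;
- the *isolated points* $\bar x_l=\sqrt\delta\,\bar e_l$ for $l\le L$.

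The kernel is $k(x,x')=x^\top x'$, so $f(x)=\theta^\top x$ with $\theta$ standard Gaussian. Every point except $x_*$ is observed once, with outputs $y_i$ and $\bar y_l$. The eigenvalues of $K$ are $1+\lambda+D/n$ once, $D/n$ with multiplicity $n-1$, and $\delta$ with multiplicity $L$. Hence $D/2\le d\le2D+2$.

Let $Y=n^{-1/2}\sum_iy_i\sim\mathcal N(0,2+\lambda+D/n)$. For large $D$ and $n$, the following hold together with probability at least $0.9$:
$$
0.1\le|Y|\le6,\qquad \max_i|y_i|\le n^{1/4},\qquad \sum_iy_i^2\le2n,
$$
$$
\#\{l:\bar y_l^2\ge1\}\ge L/4,\qquad \max_l\bar y_l^2\le8\log L .
$$
We work on this event.

**The objectives.** The squared pF divergence is $\mathbb E_\pi\|\Sigma_Z\nabla_\theta(V-V_Z)\|^2$, where $\Sigma_Z$ is the covariance of $\theta$ under $q_Z$. Both it and $\kappa(Z)$ are sums over orthogonal blocks. There is one block for each isolated point, and a main block containing $x_*$ and the cluster.

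An isolated point in $Z$ contributes zero. One outside $Z$ contributes, to the KL and squared pF divergences respectively,
$$
\frac12\Big(\delta-\log(1+\delta)+\frac{\delta\bar y_l^2}{1+\delta}\Big)\qquad\text{and}\qquad\delta\Big(\frac{\bar y_l^2}{(1+\delta)^2}+\frac\delta{1+\delta}\Big).
$$
Both are at least $\delta/4$ when $\bar y_l^2\ge1$.

In the main block, let $P$ project onto the span of the selected points. Put $\Gamma=\sum_ix_ix_i^\top$ and
$$
b=\sum_iy_ix_i=Yw+b',\qquad b'=\sqrt{D/n}\sum_iy_ie_i .
$$
On this block,
$$
q_Z=\mathcal N\big((I+P\Gamma P)^{-1}Pb,\ (I+P\Gamma P)^{-1}\big),\qquad \pi=\mathcal N\big((I+\Gamma)^{-1}b,\ (I+\Gamma)^{-1}\big).
$$
As $n\to\infty$, we have $\|\Gamma-ww^\top\|_F=O(n^{-1/2})$ and $\|b'\|^2\le2D$. The projection of $b'$ onto the span of $e$, $e'$ and any bounded number of the $e_i$ has norm $O(n^{-1/4})$. So the limits below are uniform over outputs in our event and over sets $Z$ whose size is bounded independently of $n$.

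Let $a=\|Pw\|^2$ and $r=1+\lambda-a$. Relative to the empty set, the ELBO of the main block is
$$
\tfrac12\big[b^\top P(I+P\Gamma P)^{-1}Pb+\operatorname{tr}P\Gamma P-\log\det(I+P\Gamma P)\big]
=\tfrac12\Big[\frac{Y^2a}{1+a}+a-\log(1+a)\Big]+o(1).
$$
For the pF divergence, $\nabla(V-V_Z)=(\Gamma-P\Gamma P)\theta-(I-P)b$. Up to an error that is $o(1)$ in $L^2(\pi)$, this equals
$$
(w-Pw)(w^\top\theta-Y)+Pw\,(w-Pw)^\top\theta-b' .
$$
The main block therefore contributes
$$
\|b'\|^2+r\Big(\frac{Y^2}{(2+\lambda)^2}+\frac{1+\lambda}{2+\lambda}\Big)+\frac a{(1+a)^2}\Big(r-\frac{r^2}{2+\lambda}+\frac{Y^2r^2}{(2+\lambda)^2}\Big)+o(1).
$$
Thus, up to $o(1)$ and terms not depending on $Z$, each objective on the main block is a $C_1$-Lipschitz function of $a\in[0,2]$, for an absolute constant $C_1$. Set $c_1=1/(16C_1)$, so that $\delta\ge16C_1\lambda^2/D$.

**Trained sets have $a\le1$.** Suppose $Z$ contains $j$ cluster points. Projecting $w$ gives
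$$
a=1+\frac{j\lambda^2}{j\lambda+D}\quad\text{if }x_*\in Z,\qquad a=\frac{j(1+\lambda)^2}{j(1+\lambda)+D}\quad\text{if }x_*\notin Z .
$$
Adding $x_*$ can only increase $a$, so $a\le1+j\lambda^2/D$ in both cases.

Suppose $|Z|\le M\le L/4$ and $a>1$. Then $j\ge1$, and $j\ge2$ if $x_*\notin Z$. Remove the cluster points and insert $x_*$ if it is absent. Fill the freed places, of which there are at least $j/2$, with unused isolated points having $\bar y_l^2\ge1$. The new set has $a=1$. Either objective rises by at most $C_1j\lambda^2/D+o(1)$ on the main block, and falls by at least $j\delta/8\ge2C_1j\lambda^2/D$ on the others. So for large $n$, $Z$ minimizes neither objective.

For greedy selection, a first cluster point would give $a\le4/D$, while $x_*$ gives $a=1$. So the first point chosen from the main block is $x_*$. After that, a cluster point gains at most $C_1\lambda^2/D+o(1)<\delta/4$. Hence no cluster point is chosen in the first $L/4$ steps, and again $a\le1$.

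**Proof of (a).** For $x=x_*$ or $x=\sqrt n\,x_i$, the limiting mean and variance of $\theta^\top x$ are
$$
\frac{Y\,x^\top Pw}{1+a},\quad\|x\|^2-\frac{(x^\top Pw)^2}{1+a}\quad\text{under }q_Z;\qquad
\frac{Y\,x^\top w}{2+\lambda},\quad\|x\|^2-\frac{(x^\top w)^2}{2+\lambda}\quad\text{under }\pi. \tag{F.1}
$$
At $x_*$ the exact values are $Y/(2+\lambda)$ and $1-1/(2+\lambda)$.

Suppose $a\le1$. If $x_*\in Z$, then $j=0$, and the approximate values are $Y/2$ and $1/2$. If $x_*\notin Z$, then $x_*^\top Pw=a/(1+\lambda)$. In that case the approximate mean has absolute value at most $|Y|/(2+2\lambda)$, and the approximate variance is at least $1-1/(2+2\lambda)$.

In both cases the limiting mean error is at least $|Y|\lambda/12$ and the limiting variance error is at least $\lambda/12$. Both are at least $\lambda/120>\varepsilon$. Since $v(x_*)\le1$ and $L/4\ge cd^2/\varepsilon^2$, part (a) follows for large $n$.

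**Proof of (b).** Let $Z$ consist of $x_*$ and $j=\lceil C_2D/\varepsilon\rceil$ cluster points. Then $r\le D/j\le\varepsilon/C_2$. In (F.1), $x^\top(w-Pw)$ equals $0$ or $r$. Also $|x^\top w|\le2$, and the limiting exact variance is at least $1/2$. So the relative errors in the main block are at most $Cr+o(1)$, which is below $\varepsilon$ for large $C_2$ and $n$.

At an isolated point, the standardized mean error is at most $\sqrt\delta\,|\bar y_l|\le\sqrt{8\delta\log L}$, and the relative variance error is $\delta$. Since $\delta\le C\varepsilon^2/D$ and $\log L\le C\log(D/\varepsilon)$, both are at most $\varepsilon$ when $D\ge C\log(1/\varepsilon)$. ∎

## G Proofs of Theorem 5.1 and Proposition 5.2

Rescale $f$ so that $\beta=1$. This replaces $R$ by $\beta R$ and $m$ by $m/\sqrt\beta$, and leaves $\eta$ and $\eta_x$ unchanged.

### G.1 Proof of Theorem 5.1

For the first claim we may assume $\eta,\eta_x\le1$, since $H_x\le\sqrt2$. Let $a=r_x/R_Z(x,x)^{1/2}$, or $a=0$ if the denominator vanishes. Then $\eta_x^2=(a^\top m)^2+\|a\|^2$.

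First follow the path from $Z$ to $Z'=Z\cup\{x\}$. Here $\Delta=aa^\top$, $\|\Delta\|\le1$, and $h_1(0)=\eta_x^2$. Let $m'$ be the vector $m$ for the set $Z'$. By (B.2) and Lemma B.2,
$$
\mathrm{KL}(q_Z\,\|\,q_{Z'})\le C\eta_x^2,\qquad \|m'-m\|\le C\eta_x .
$$
Next follow the path from $Z'$ to $Z'\cup X$. Here $\Delta=R-aa^\top$ and $0\preceq\Delta\preceq R$, so $\|\Delta\|\le\|\Delta\|_F\le\eta\le1$. Moreover,
$$
\|\Delta m'\|\le\|Rm\|+\|a\|\,|a^\top m|+\|m'-m\|\le C(\eta+\eta_x).
$$
Thus $h_2(0)\le C(\eta+\eta_x)^2$. By (B.3) and Lemmas B.1 and B.2,
$$
H\big(q_{Z'}|_{Z'},\,\pi|_{Z'}\big)\le\frac12\int_0^1h_2(s)^{1/2}ds\le C(\eta+\eta_x).
$$
Since $x\in Z'$, the triangle inequality proves the first claim.

For the second claim, use the path from $Z$ to $Z\cup X$. Then $\eta^2=h_2(0)\le\|R\|\,h_1(0)$, and (C.1) applies. ∎

### G.2 Proof of Proposition 5.2

Read the diagonal of $R$. If $t=0$, return $0$.

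**The Frobenius norm.** Let $F=\|R\|_F$. Draw an index $n$ with probability $R_{nn}/t$, read the row $r_{x_n}$, and form $t\|r_{x_n}\|^2/R_{nn}$. This variable has mean $F^2$. It lies in $[0,tF]$, because $R^2\preceq FR$. Let $\hat F^2$ be the average of $\lceil C(t/\varepsilon)\log(1/\delta)\rceil$ independent copies. By Bernstein's inequality, with probability at least $1-\delta/2$,
$$
|\hat F^2-F^2|\le F^2/2+\varepsilon F/4 .
$$
On this event, $\bar F=2\hat F+\varepsilon$ satisfies $\max(F,\varepsilon)\le\bar F\le4\max(F,\varepsilon)$. We condition on it.

**The norm of $Rm$.** If $m=0$, return $\bar F$. Otherwise we use precision sampling with exponential weights (Andoni et al., 2011; Andoni, 2017). Draw independent standard exponential variables $E_1,\dots,E_N$.

If $j$ is drawn with probability $m_j^2/\|m\|^2$, then $R_{nj}\|m\|^2/m_j$ is unbiased for $(Rm)_n$. Its second moment is at most $\|m\|^2\|r_{x_n}\|^2\le\|m\|^2\bar FR_{nn}$. A median of means with
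$$
C\Big(1+\frac{\|m\|^2R_{nn}}{\bar FE_n}\Big)\log(2N)
$$
samples therefore gives an estimate $\hat b_n$ with $|\hat b_n-(Rm)_n|\le\bar F\sqrt{E_n}$, simultaneously for all $n$, with probability at least $0.9$. If the number of samples would exceed $N$, compute $(Rm)_n$ exactly instead.

Put $T=\max_n|\hat b_n|/\sqrt{E_n}$. When all the estimates succeed, $T$ is within $\bar F$ of $\max_n|(Rm)_n|/\sqrt{E_n}$. This maximum has the law of $\|Rm\|/\sqrt E$ for a standard exponential $E$, and $\Pr(1/16\le E\le4)>0.9$. So with probability at least $0.8$,
$$
\tfrac12\|Rm\|-\bar F\le T\le4\|Rm\|+\bar F .
$$
The median $\hat T$ of $C\log(1/\delta)$ independent repetitions satisfies the same bounds with probability at least $1-\delta/2$. Return $\hat\eta=2\hat T+3\bar F$. Then
$$
\eta\le\|Rm\|+\bar F\le\hat\eta\le8\|Rm\|+5\bar F\le C(\eta+\varepsilon).
$$

**Cost.** The first stage reads $O(N+N(t/\varepsilon)\log(1/\delta))$ entries. For the second, note that $\mathbb E\min(N,b/E_n)\le1+b(1+\log N)$ for every $b\ge0$. Since $\bar F\ge\varepsilon$ always holds, summing over $n$ bounds the expected number of entries in one repetition by $C(N+\|m\|^2t/\varepsilon)\log^2(2N)$. The remaining work is proportional to the number of entries read, up to a logarithmic factor. ∎
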